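# Noisy PDE Training Has a Sharp PINN Size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physics-informed neural network (PINN) can push its training loss below the noise level of its labels only if it is large enough. For the Hamilton–Jacobi–Bellman (HJB) equation, Andre-Sloan, Mukherjee and Colbrook showed that a gap $\varepsilon$ on $N$ samples requires $d_N\log d_N\gtrsim N\varepsilon^2$, where $d_N$ counts the trainable parameters. We determine the threshold exactly for shallow tanh networks under mild norm constraints. In $n$ space dimensions, with Gaussian noise of variance $\sigma^2$ and width $k\sim\alpha N/(n\ln N)$, the least PINN risk, divided by the supervision weight, converges to $\sigma^2e^{-\alpha}$. This holds for arbitrary collocation points, and the same value is attainable for every noise law of variance $\sigma^2$. We also prove a finite-sample lower bound that is linear in $N\varepsilon$ and covers deep tanh networks with an unrestricted first layer.

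## 1 Introduction

A PINN is fitted to a differential equation and to measurements of its solution at the same time. When the measurements are noisy, even the exact solution has a positive loss, which we call the noise floor. Andre-Sloan, Mukherjee and Colbrook [1] proved that a PINN must grow with the sample in order to go below this floor. They asked whether their size condition is also sufficient, and whether it extends to deep and to unbounded networks. We show that the true requirement is larger than theirs, compute it with its leading constant, and give both extensions.

### 1.1 The Setup

The empirical PINN risk $\hat R$ is the sum of a PDE residual term, an initial condition term, and $\lambda_s$ times the mean squared error on $N$ noisy samples. If the noise has variance $\sigma^2$, the floor is $\lambda_s\sigma^2$.

**Question:** *How far below the noise floor can a PINN of a given size go?*

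### 1.2 Informal Statement of the Main Result

Theorem 4.1 says the following.

*For the HJB equation in $n$ space dimensions with Gaussian label noise, the width at which a shallow tanh PINN first reaches risk $\lambda_s(\sigma^2-\varepsilon)$ is*
$$k=(1+o(1))\,\frac{N}{n\ln N}\,\ln\frac{\sigma^2}{\sigma^2-\varepsilon}.$$

For small gaps this gives $d_N\ln d_N\asymp N\varepsilon/\sigma^2$. The dependence on $\varepsilon$ is therefore linear, and the logarithm cannot be removed.

**Method of Proof.** We regard the network as a lossy code for the noise.

- Lemma 4.8 shows that $k$ units carry at most $(\frac12+o(1))nk\ln N$ nats. A direct count gives twice this. The saving arises because a unit's hyperplane matters only up to its distance from the nearest other hyperplane, so fine positions can be used only by groups of at least two units.
- A volume comparison turns this count into a lower bound on the risk.
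- Lemma 4.9 shows that pairs of units attain the count. Each pair forms a thin slab whose tilt is chosen to correlate with the current residual. The slabs miss the initial slice and are flat at the collocation points, so they leave the other two loss terms unchanged.

## 2 Related Works

The argument of [1] is in the line of the law of robustness of Bubeck and Sellke [2]. For general Lipschitz-parametrized classes, Wu, Huang and Zhang [3, Theorem D.4] and Peter [4, Proposition 3.12] obtain necessary conditions of the same order $N\varepsilon^2$. Shmalo [5] proves a robustness law for piecewise-linear two-layer networks with arbitrary weights. These results do not determine the least attainable risk.

Memorization by thin slabs goes back to Baum [6]. Sakurai [7] showed that shallow threshold networks gain a logarithmic factor over their parameter count on specially chosen points. Here the points are random. The function $\sigma^2e^{-\alpha}$ is Shannon's Gaussian distortion-rate function at rate $\alpha/2$, and our volume comparison is the classical converse for it. Our successive reduction of the residual follows the sparse regression encoder of Venkataramanan, Sarkar and Tatikonda [8]. Their dictionary has independent Gaussian entries, whereas all our slabs are evaluated on the same $N$ points. Within a round we use Maurey's sampling argument and a truncated second moment. The almost orthogonality of band-passed ridge functions is familiar from Candès's ridgelets [9].

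The finite-sample bound, Theorem 4.4, combines known tools. These are the offset argument for square loss [10], the layerwise sign count of Bartlett, Maiorov and Meir [11], and piecewise Taylor approximation of the activation. Li, Reichman, Williams and Wu [12] also use the last of these for sigmoid circuits with an unrestricted bottom layer. To our knowledge, Theorem 4.1 and Lemmas 4.8 and 4.9 are new.

## 3 Mathematical Setup of the HJB PINN Loss

Let $n\ge1$ and $\mathcal D=[-B,B]^n\times[0,T]$, and write $\xi=(x,t)$. The HJB problem is
$$\mathcal L u:=\partial_tu-\nabla^2u+|\nabla u|^2=0\ \text{ on }\mathcal D,\qquad u(x,0)=g(x).\tag{1}$$
We write $N$ for the number of supervision samples, called $N_s$ in [1]. Throughout, $\ell=\ln N$, $D=n+1$, $|\cdot|$ is the Euclidean norm, and $\|v\|_N=|v|/\sqrt N$. Inside $\|\cdot\|_N$, a function stands for its values at the sample points.

**Definition 3.1 (Classes of networks).**

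- $\mathcal H$ consists of the functions $f(W_1x+w_2t)$ with $|(W_1,w_2)|\le W$, where $f:\mathbb R^k\to\mathbb R$ is fixed, twice differentiable and $C_2$-Lipschitz. Here $d_N=k(n+1)$. This is the class of [1] without its bounds on $f$ and on the Hessian.
- $\mathcal T$ consists of the tanh networks of a given layered architecture with $L$ hidden layers, $U$ hidden units, a linear output and $d_N$ trainable parameters. First-layer weights and all biases are arbitrary. The incoming weights of each later unit, including the output, have absolute sum at most $A$, where $A\ge1$.
- $\mathcal S_k$ consists of the networks
$$h(\xi)=\sum_{j=1}^ka_j\tanh(w_j\cdot\xi+b_j),\qquad \sum_j|a_j|\le N^\nu,\quad \|h\|_{L^2(\mathcal D)}\le\Lambda_N,$$
with arbitrary $w_j,b_j$. Here $\nu\ge2$ is any constant, $\Lambda_N$ is any sequence with $\Lambda_N\to\infty$ and $\Lambda_N=N^{o(1)}$, and $d_N=k(n+3)$.

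The $L^2$ condition is weaker than asking that the predictor be bounded by a fixed constant.

**Definition 3.2 (Loss).** Given collocation points $\xi_{ri}\in\mathcal D$ and $x_{0j}\in[-B,B]^n$, samples $(\xi_i,y_i)_{i\le N}$, and fixed $\lambda_0,\lambda_s>0$, let
$$\hat R(h)=\frac1{N_r}\sum_{i=1}^{N_r}\big(\mathcal Lh(\xi_{ri})\big)^2+\frac{\lambda_0}{N_0}\sum_{j=1}^{N_0}\big(h(x_{0j},0)-g(x_{0j})\big)^2+\lambda_s\|y-h\|_N^2 .$$

## 4 Main Results

**Theorem 4.1.** *Let $u$ solve (1) and be $C^2$ near $\mathcal D$. Let the $\xi_i$ be independent and uniform on $\mathcal D$. Let $y_i=u(\xi_i)+z_i$, where the $z_i$ are i.i.d., independent of the locations, and have mean zero and variance $\sigma^2\in(0,\infty)$. The collocation sets may be any finite sets and may vary with $N$. Suppose that $n$ is fixed and*
$$\frac{nk\ln N}{N}\to\alpha\in(0,\infty),$$
*and put $R^*=\lambda_s^{-1}\inf_{h\in\mathcal S_k}\hat R(h)$.*

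1. *For every such noise law, $R^*\le\sigma^2e^{-\alpha}+o_P(1)$.*
2. *For Gaussian noise, $R^*\to\sigma^2e^{-\alpha}$ in probability.*
3. *If $\mathbb Ee^{\theta z_1}\le e^{\theta^2\bar\sigma^2/2}$ for all real $\theta$, then $R^*\ge\sigma^2-\alpha\bar\sigma^2-o_P(1)$.*

**Remark 4.2 (The critical width).** Fix $\varepsilon\in(0,\sigma^2)$. For Gaussian noise, the probability that some network reaches $\lambda_s(\sigma^2-\varepsilon)$ tends to $0$ when $\alpha<\ln\frac{\sigma^2}{\sigma^2-\varepsilon}$, and to $1$ when the inequality is reversed. For uniform or symmetric two-point noise, the labels are bounded as in [1] and one may take $\bar\sigma=\sigma$. The transition then lies between $\alpha=\varepsilon/\sigma^2$ and $\alpha=\ln\frac{\sigma^2}{\sigma^2-\varepsilon}$, and the ratio of these values tends to $1$ as $\varepsilon\to0$.

**Remark 4.3 (The $L^2$ condition).** Without this condition, part 1 still holds, and the lower bounds in parts 2 and 3 hold with $2\alpha$ in place of $\alpha$. See the end of Appendix A.2.

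The second theorem holds for finite $N$, in every dimension, and for any distribution of the locations.

**Theorem 4.4.** *Let the samples be independent with $|y_i|\le M$, where $M\ge1$. Put $z_i=y_i-\mathbb E[y_i\mid\xi_i]$ and $\sigma^2=\frac1N\sum_i\mathbb Ez_i^2$. Let $0<\varepsilon\le\sigma^2$ and $\delta\in(0,1)$ satisfy $N\varepsilon^2\ge128M^4\ln\frac4{1-\delta}$. Suppose that, with probability at least $1-\delta$, some $h$ in the class $\mathcal H$ or $\mathcal T$ has $\hat R(h)\le\lambda_s(\sigma^2-\varepsilon)$. Then*
$$d_N\,\Gamma\ \ge\ \frac{N\varepsilon}{5M^2},$$
*where*
$$\Gamma=\begin{cases}\ln\big(1+32MC_2W(\sqrt nB+T)/\varepsilon\big)&\text{for }\mathcal H,\\[2pt] (L+1)\ln\big(22N^2U(m+1)^L\big),\quad m=\lceil\log_2(4NLA^L)\rceil,&\text{for }\mathcal T.\end{cases}$$

For $\mathcal T$ with fixed depth and $U\le N^{O(1)}$, we have $\Gamma=O(\ln N)$ even when $A=\exp(N^{O(1)})$. Part 1 of Theorem 4.1 shows that the resulting order $N\varepsilon/\ln N$ is attained with $L=1$.

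**Remark 4.5 (Comparison with [1]).** The gap in [1] is $\varepsilon=a\eta$, where the constant $a$ supplied by the proof grows with the width. The lower bound there is $N\eta^2/(144M^4)-2\ln\frac4{1-\delta}$. Whenever this is positive and $a\ge1$, our condition on $N$ holds. For $\lambda_s\ge1$, Theorem 4.4 therefore implies the main theorem of [1], with $a=\max\{1,32MC_2(\sqrt nB+T)\}$.

For $\lambda_s<1$ the threshold $\sigma^2$ used in [1] must be replaced by $\lambda_s\sigma^2$. Indeed, with $g=0$ and labels $\pm\sigma$, the zero network has risk $\lambda_s\sigma^2$ for every $N$.

Our proof of Theorem 4.4 uses only that the other loss terms are nonnegative. It thus applies to any PDE, and also to noisy initial data, with $(N_0,\lambda_0)$ in place of $(N,\lambda_s)$.

### 4.1 Proof of the Main Results

We need four lemmas, which are proved in Appendix A.

**Lemma 4.6.** *Let $z$ have independent coordinates with $\mathbb Ee^{\theta z_i}\le e^{\theta^2\bar\sigma^2/2}$ for all $\theta$. For each fixed vector $v$ and each $s>0$,*
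$$\mathbb P\big(|z-v|^2\le|z|^2-2\bar\sigma^2s\big)\le e^{-s}.$$

**Lemma 4.7.** *In the setting of Theorem 4.4 there is a set $\mathcal V\subset[-M,M]^N$, determined by the locations, with $|\mathcal V|\le e^{d_N\Gamma}$ and the following property. The sample values of each $h$ in the class, clipped to $[-M,M]$, are coordinatewise within $\varepsilon/(16M)$ of some $v\in\mathcal V$.*

The next two lemmas are in the setting of Theorem 4.1. They concern only function values, so we rescale $\mathcal D$ to $[0,1]^D$, keeping the initial slice at $t=0$.

**Lemma 4.8 (Entropy).** *Fix $\gamma>0$. For large $N$ there is a set $\mathcal V\subset\mathbb R^N$, determined by the locations, with $\ln|\mathcal V|\le(\alpha/2+\gamma)N$ and the following property. With probability tending to one, every $h\in\mathcal S_k$ with $\|h\|_N^2\le\ell$ is within $\gamma$ of some $v\in\mathcal V$ at all but at most $\gamma N$ sample points.*

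A *slab* is a set $\{\tau\le t-\theta\cdot x<\tau+p\}$ with $\tau,p>0$ and $\theta\in[0,\infty)^n$. It does not meet the initial slice. Let $\rho_b$ be the largest power of two not exceeding $\ell^b/N$, and put $\xi^{[b]}=(x,\rho_b\lfloor t/\rho_b\rfloor)$.

**Lemma 4.9 (One round of fitting).** *Fix $b\ge2$, $0<\alpha_1<\alpha_2$ and $C_0$. Let $r\in[-\ell,\ell]^N$, with $\|r\|_N\le C_0$, be a function of $(\xi_i^{[4b]})_i$ and of random variables independent of the locations. With probability tending to one, there is a linear combination $F$ of at most $\alpha_2N/(2n\ell)$ slab indicators, with coefficients in $[-1,1]$, such that $\|F\|_{L^2}=O(1)$ and*
$$\|r-F(\xi^{[b]})\|_N^2\le\frac{\|r\|_N^2}{1+\alpha_1}+o(1),\qquad\|F(\xi)-F(\xi^{[b]})\|_N=o(1).$$
*Moreover, $F$ can be chosen as a function of $r$, $(\xi_i^{[b]})_i$ and further independent randomness.*

**Proof of Theorem 4.1, part 1.** Fix $0<\alpha_1<\alpha_2<\alpha$ and an integer $R\ge1$. Start with $r=z$, so that $\|r\|_N^2\to\sigma^2$. For $b=2\cdot4^{R-1},2\cdot4^{R-2},\dots,2$ in turn:

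- mark the indices with $|r_i|>\ell$ and set those entries to zero;
- apply Lemma 4.9 with $\alpha_1/R$ and $\alpha_2/R$;
- subtract $F(\xi_i^{[b]})$ from each $r_i$.

Each new residual has the measurability that the next round requires. If $\|r\|_N>\sigma+1$ or a round fails, we replace $r$ by $0$. This happens with probability $o(1)$.

Let $F$ now denote the sum of the $R$ functions. With probability tending to one,
$$\frac1N\sum_{i\text{ unmarked}}(z_i-F(\xi_i))^2\le\sigma^2(1+\alpha_1/R)^{-R}+o(1).\tag{2}$$
Only $O(N/\ell^2)=o(k)$ indices are marked. For each of them, add to $F$ a multiple of the indicator of $\{t_i\le t<t_i+p_0\}$ so that $F(\xi_i)=z_i$. Choose $p_0$ so small that these slabs contain no other sample and together change the $L^2$ norm by at most $1$. Now (2) bounds $\|z-F\|_N^2$. There are at most $(\alpha_2+o(1))N/(2n\ell)$ slabs, and their coefficients have absolute sum $o(N^2)$.

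Lower every face of every slab slightly, so that no sample or collocation point lies on a face, the sample values are unchanged, and the slabs stay in $t>0$. Define $F_s$ by replacing each indicator with
$$\tfrac12\tanh\big(s(t-\theta\cdot x-\tau)\big)-\tfrac12\tanh\big(s(t-\theta\cdot x-\tau-p)\big).$$
As $s\to\infty$, $F_s\to F$ in $L^2$ and at the samples. Also $F_s\to0$ at the initial points, and the first and second derivatives of $F_s$ tend to $0$ at the residual collocation points.

Shallow tanh networks are dense in $C^2$ on compact sets [13, Theorem 4.1]. Given $\gamma>0$, we can therefore fix a network $h_0$, independent of $N$, with $|h_0-u|\le\gamma$ and $|\mathcal Lh_0|\le\gamma$ on $\mathcal D$. Since $\mathcal L$ involves only derivatives,
$$\limsup_{s\to\infty}\hat R(h_0+F_s)\le(1+\lambda_0)\gamma^2+\lambda_s\big(\gamma+\|z-F\|_N\big)^2.$$
For large $N$ and then large $s$, we have $h_0+F_s\in\mathcal S_k$. Let $\gamma\to0$, $R\to\infty$ and $\alpha_1\to\alpha$. ∎

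**Proof of Theorem 4.1, parts 2 and 3.** Below, $\gamma'$ is a positive quantity that tends to $0$ with $\gamma$. We need only consider $h$ with $\|y-h\|_N\le\sigma$. With probability tending to one, all such $h$ have $\|h\|_N^2\le\ell$. Lemma 4.8 then gives $v\in\mathcal V$ and an index set $I$ of size $N'=N-\lfloor\gamma N\rfloor$ with
$$\sqrt{\hat R(h)/\lambda_s}\ \ge\ \|y-h\|_N\ \ge\ N^{-1/2}|(y-v)_I|-\gamma.\tag{3}$$
There are at most $e^{(\alpha/2+\gamma')N}$ pairs $(v,I)$. By Cauchy–Schwarz, $\sum_{i\notin I}z_i^2\le(\gamma N\sum_iz_i^4)^{1/2}$. Hence, with probability tending to one,
$$|z_I|^2\ge(1-\gamma')\sigma^2N\quad\text{for every such }I.\tag{4}$$

Condition on the locations. For part 3, Lemma 4.6 and a union bound show that, with probability at least $1-e^{-\gamma'N}$, every pair satisfies
$$|(y-v)_I|^2\ge|z_I|^2-\bar\sigma^2(\alpha+4\gamma')N.$$
Combine this with (3) and (4), and let $\gamma\to0$.

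For part 2, fix $0<\vartheta<e^{-\alpha}$. Where the inequality in (4) holds, the density of $z_I$ is at most $(2\pi\sigma^2e^{1-\gamma'})^{-N'/2}$. A ball of squared radius $\vartheta\sigma^2N'$ in $\mathbb R^{N'}$ has volume at most $(2\pi e\vartheta\sigma^2)^{N'/2}$. So for each pair, the probability that (4) holds and $|(y-v)_I|^2\le\vartheta\sigma^2N'$ is at most $(\vartheta e^{\gamma'})^{N'/2}$. For small $\gamma$, the sum over all pairs tends to zero. By (3), letting $\gamma\to0$ and $\vartheta\to e^{-\alpha}$ gives $R^*\ge\sigma^2e^{-\alpha}-o_P(1)$. Part 1 gives the reverse inequality. ∎

**Proof of Theorem 4.4.** Put $s_0=\ln\frac4{1-\delta}$. Since $0\le z_i^2\le4M^2$, Hoeffding's inequality gives $\|z\|_N^2\ge\sigma^2-\varepsilon/4$ except with probability $e^{-N\varepsilon^2/(128M^4)}\le e^{-s_0}$.

Given the locations, the $z_i$ are independent and centred, and each lies in an interval of length $2M$. By Hoeffding's lemma, Lemma 4.6 applies with $\bar\sigma=M$. Thus, except with probability $e^{-s_0}$, every $v$ in the set of Lemma 4.7 satisfies
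$$\|y-v\|_N^2\ge\|z\|_N^2-2M^2(d_N\Gamma+s_0)/N.$$
Since $2e^{-s_0}<1-\delta$, there is an outcome on which both bounds hold and some $h$ has $\|y-h\|_N^2\le\sigma^2-\varepsilon$. Clipping $h$ does not increase this error, and passing to $v$ adds at most $4M\cdot\varepsilon/(16M)=\varepsilon/4$. Hence $d_N\Gamma+s_0\ge N\varepsilon/(4M^2)$. Finally, $s_0\le N\varepsilon/(128M^2)$ because $\varepsilon\le M^2$. ∎

## 5 Conclusion

For shallow tanh PINNs on the HJB equation, a width of order $N\varepsilon/\ln N$ is necessary and sufficient for a small gap $\varepsilon$, and for Gaussian noise we have found the exact constant for every gap. The networks that attain it add to an accurate solution a correction that encodes the noise and is steep between collocation points. A risk below the floor is therefore no evidence of a better PDE solution.

Theorem 4.1 is asymptotic in fixed dimension. It concerns the infimum of the risk and says nothing about what a training algorithm finds. We have not determined the optimal dependence on depth, the exact limit for non-Gaussian noise, or whether the factor two in Remark 4.3 is needed.

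## Appendix A. Proofs of Intermediate Lemmas

We use Warren's bound in the form of [14, Theorem 8.3]. If $p_1,\dots,p_S$ are polynomials of degree at most $q\ge1$ in $d\le S$ real variables, then $(\mathbf 1[p_i\ge0])_{i\le S}$ takes at most $2(2eSq/d)^d$ values. For any $S$, the number of values is therefore at most
$$\big(11q\max\{1,S/d\}\big)^d.\tag{5}$$

### A.1 Proofs of Lemmas 4.6 and 4.7

Lemma 4.6 follows from Markov's inequality and
$$\mathbb E\exp\frac{|z|^2-|z-v|^2}{2\bar\sigma^2}=e^{-|v|^2/(2\bar\sigma^2)}\,\mathbb Ee^{z\cdot v/\bar\sigma^2}\le1.$$

For Lemma 4.7, first consider $\mathcal H$. Predictions are $C_2(\sqrt nB+T)$-Lipschitz in the weights, and the weight ball has an $r$-net of size at most $(1+2W/r)^{d_N}$. This gives the stated $\Gamma$.

Now consider $\mathcal T$. On each interval $[j,j+1)$ with $-m\le j<m$, replace tanh by its Taylor polynomial of degree $m$ at the midpoint. Outside these intervals replace it by $\pm1$. Since $|\tanh|\le2$ on the strip $|\mathrm{Im}|\le1$, Cauchy's estimate shows that the uniform error is at most $2^{1-m}$. As tanh is $1$-Lipschitz, the modified network $h^\circ$ satisfies
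$$|h-h^\circ|\le LA^L2^{1-m}\le1/(2N).\tag{6}$$

Partition parameter space layer by layer, according to which piece each unit uses at each sample. On a cell determined by the earlier layers, the preactivations in layer $j$ are polynomials of degree at most $(m+1)^{j-1}$ in the parameters. There are at most $NU(2m+1)$ comparisons with breakpoints. By (5), each layer splits a cell into at most $(22NU(m+1)^L)^{d_N}$ parts.

Clip the outputs and round them to the nearest multiple of $M/N$. This takes $2N^2$ comparisons of degree at most $(m+1)^L$, and so yields at most $(22N^2(m+1)^L)^{d_N}$ vectors per cell. The total number is at most $e^{d_N\Gamma}$. The error is at most $M/N\le\varepsilon/(16M)$, since $N\varepsilon\ge128M^2$. ∎

### A.2 Proof of Lemma 4.8

Fix a small $\eta\in(0,1/4)$. Constants do not depend on $N$ or $h$. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. Since $\sum|a_j|\le N^\nu$, negligible errors remain so when summed over units or pairs of units. We use that $|\tanh|\le2$ on the double sector $|\mathrm{Im}|\le|\mathrm{Re}|$.

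Write each nonconstant unit as $\phi_j=\tanh(s_j(e_j\cdot\xi-c_j))$ with $|e_j|=1$ and $s_j>0$. Call it *near* if $|c_j|\le10D$, and call all other units *far*. This splits $h$ as $h_{\rm near}+h_{\rm far}$. By the sector bound, $h_{\rm far}$ is holomorphic and bounded by $2N^\nu$ on the polydisc of radius $2$ about the origin.

Adding two units with zero coefficient, which does not change $\alpha$, we may assume that at least two units are near. From now on $j$ ranges over near units. Their hyperplanes lie in the compact $D$-dimensional space
$$X=\{(e,c):|e|=1,\ |c|\le10D\}/\pm,$$
with the quotient of the Euclidean metric. Let $\delta_j$ be the distance in $X$ from unit $j$ to the nearest other near unit.

**Step 1: Isolated units can be smoothed.** Fix a smooth $\chi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $P_\kappa$ be the Fourier multiplier $\chi(|\zeta|/\kappa)$, and let $\Delta_\kappa=P_\kappa-P_{\kappa/2}$. Let $\kappa_j$ be the least power of two that is at least $N^{2\eta}/\max\{\delta_j,1/N\}$. Let $\kappa_*$ be the least power of two that is at least $N^{1+2\eta}$. We claim that
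$$\tilde h=h_{\rm far}+\sum_ja_jP_{\kappa_j}\phi_j\quad\text{satisfies}\quad\sup_{h\in\mathcal S_k}\operatorname{vol}\{\xi\in[0,1]^D:|h-\tilde h|>\gamma/4\}\to0.\tag{7}$$

Put $\mathfrak m(v)=(\pi v/2)/\sinh(\pi v/2)$. The identity $\tanh v=\frac2\pi\int_0^\infty\zeta^{-1}\sin(\zeta v)\,\mathfrak m(\zeta)\,d\zeta$ gives $\Delta_\kappa\phi_j=\psi_{j\kappa}(\kappa(e_j\cdot\xi-c_j))$, where
$$\psi_{j\kappa}(v)=\frac2\pi\int_{1/2}^2\frac{\sin\zeta v}{\zeta}\,\big(\chi(\zeta)-\chi(2\zeta)\big)\,\mathfrak m(\kappa\zeta/s_j)\,d\zeta.\tag{8}$$
Each function $v^q\mathfrak m^{(q)}(v)$ is bounded. Integration by parts therefore gives $|\psi_{j\kappa}(v)|\le C_q(1+|v|)^{-q}$ for every $q$, uniformly in $\kappa$ and $s_j$. Since $\mathfrak m$ is positive and decreasing, Plancherel's theorem shows that $\|\psi_{j\kappa}\|_{L^2(\mathbb R)}$ is nonincreasing in $\kappa$.

Fix a small $r_0>0$ and smooth cutoffs $0\le\Psi_1,\Psi_2\le1$ compactly supported in the open cube. Choose them so that $\Psi_1=1$ on $[4r_0,1-4r_0]^D$ and $\Psi_2=1$ within distance $2r_0$ of $\operatorname{supp}\Psi_1$. Write $\|f\|_{\Psi}^2=\int f^2\Psi$. We need three facts, for $\kappa\gtrsim N^\eta$.

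*(a) $\|\Delta_\kappa h_{\rm near}\|_{\Psi_2}\le C\Lambda_N$.*

The part of $h$ inside the cube contributes $O(\Lambda_N)$ to $\|\Delta_\kappa h\|_{\Psi_2}$. The part outside contributes negligibly, because $|h|\le N^\nu$ and the kernel decays rapidly. Finally, $\Delta_\kappa h_{\rm far}$ is negligible on $\operatorname{supp}\Psi_2$, because all moments of the kernel vanish and each derivative of $h_{\rm far}$ is $O(N^\nu)$ on the cube.

*(b) If $\delta_j\ge N^\eta/\kappa$ and $j'\ne j$, then $\int\Delta_\kappa\phi_j\,\Delta_\kappa\phi_{j'}\,\Psi$ is negligible for $\Psi=\Psi_1,\Psi_2$.*

Orient the units so that $e_j\cdot e_{j'}\ge0$. If $|e_j-e_{j'}|\le\delta_j/(4D)$, then $|c_j-c_{j'}|\ge3\delta_j/4$. The arguments of the two profiles then differ by at least $N^\eta/2$ throughout the cube, so at each point one factor is negligible. Otherwise, all the frequencies $\kappa(\zeta e_j\pm\zeta'e_{j'})$ arising from (8) have length $\gtrsim N^\eta$, and there $\hat\Psi$ is negligible.

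*(c) $\|\Delta_{N^\eta\kappa}\phi_j\|_{\Psi_1}^2\le CN^{-\eta}\|\Delta_\kappa\phi_j\|_{\Psi_2}^2$, up to a negligible error.*

If the hyperplane is at distance at least $r_0$ from $\operatorname{supp}\Psi_1$, the left side is negligible. Otherwise it passes through the centre of a ball of radius $r_0$ on which $\Psi_2=1$. Then $\|\Delta_\kappa\phi_j\|_{\Psi_2}^2\ge c\|\psi_{j\kappa}\|_{L^2}^2/\kappa$ up to a negligible error. By the monotonicity above, the left side is at most $C\|\psi_{j\kappa}\|_{L^2}^2/(N^\eta\kappa)$.

Now let $I$ be any nonempty set of units with $\delta_j\ge N^\eta/\kappa$. Since $X$ is bounded, this forces $\kappa\gtrsim N^\eta$. Put
$$f=\sum_{j\in I}a_j\Delta_\kappa\phi_j,\qquad\Sigma=\sum_{j\in I}a_j^2\|\Delta_\kappa\phi_j\|_{\Psi_2}^2.$$
By (b), both $\|f\|_{\Psi_2}^2$ and $\int f\,\Delta_\kappa h_{\rm near}\,\Psi_2$ equal $\Sigma$ up to negligible errors. Cauchy–Schwarz and (a) give $\Sigma\le C\Lambda_N^2$. Applying (b) at frequency $N^\eta\kappa$, and then (c), gives
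$$\Big\|\sum_{j\in I}a_j\Delta_{N^\eta\kappa}\phi_j\Big\|_{\Psi_1}\le C\Lambda_NN^{-\eta/2}.\tag{9}$$

With $\kappa$ now running over powers of two,
$$h-\tilde h=\sum_{\kappa>\kappa_*}\Delta_\kappa h_{\rm near}+\sum_{\kappa\le\kappa_*}\ \sum_{j:\,\kappa_j<\kappa}a_j\Delta_\kappa\phi_j.\tag{10}$$
The first sum is negligible at points at distance at least $1/N$ from all the hyperplanes. This excludes a volume $O(k/N)=o(1)$. In the second sum, $\kappa_j<\kappa\le\kappa_*$ implies $\delta_j\ge N^{2\eta}/\kappa$. So (9), with $\kappa N^{-\eta}$ in place of $\kappa$, bounds each of the $O(\ell)$ nonempty inner sums. The second sum thus has $\Psi_1$-norm $o(1)$. Since $r_0$ is arbitrary and $\tilde h$ does not depend on it, (7) follows.

**Step 2: Counting coarse positions.** In $\tilde h$, move each $s_j$ to the nearest point of $[N^{-\nu-4},N^{\nu+4}]$. This changes $\tilde h$ by $O(N^{-2})$ on the cube. For small slopes this follows from $|\tanh v|\le|v|$. For large slopes it follows from $\|\tanh(s\,\cdot)-\operatorname{sgn}\|_{L^1}=O(1/s)$ and $\kappa_j\le N^2$.

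For each dyadic $\kappa$, fix a maximal $1/\kappa$-separated set $X_\kappa\subset X$. The *label* of unit $j$ consists of $\kappa_j$, a point of $X_{\kappa_j}$ within $1/\kappa_j$ of its hyperplane, and the power $\bar s_j$ of $5/4$ with $\bar s_j\le s_j<\frac54\bar s_j$. The *type* of $h$ is its multiset of labels.

Draw an arrow from each unit to a nearest neighbour. Each component of this graph has at least two vertices and exactly one cycle. Deleting one arrow from each cycle leaves a rooted forest with at most $k/2$ roots.

There are $O(\ell^2N^{(1+2\eta)D})$ possible labels. Since $k\asymp N/\ell$ and $D-1=n$, the number of possible multisets of root labels is at most $(C\ell^3N^{n+2\eta D})^{k/2}$. With the roots ordered by label, the forest has at most $4^{k+1}$ shapes.

If $j'$ is the parent of $j$, then $\delta_{j'}\le\delta_j$, so $\kappa_{j'}\ge\kappa_j$. Their net points are therefore within $\delta_j+2/\kappa_j\le4N^{2\eta}/\kappa_j$ of each other. Given its parent's label, unit $j$ thus has $O(\ell^2N^{2\eta D})$ possible labels. Altogether,
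$$\ln\#\{\text{types}\}\le\Big(\frac n2+3\eta D\Big)k\ell+O(k\ln\ell)\le\Big(\frac\alpha2+6\alpha\eta+o(1)\Big)N.\tag{11}$$

**Step 3: A polynomial model for each type.** Let $K_\kappa$ be the one-dimensional kernel with Fourier transform $\chi(|\zeta|/\kappa)$. Then $P_{\kappa_j}\phi_j(\xi)=\Phi_j(s_j,e_j\cdot\xi-c_j)$, where
$$\Phi_j(s,v)=\int K_{\kappa_j}(v-v')\tanh(sv')\,dv'.$$
The function $\Phi_j$ is holomorphic and bounded by a constant for $|s-\bar s_j|\le\bar s_j/2$ and $|\mathrm{Im}\,v|\le4D/\kappa_j$. Orient the unit to agree with a fixed representative $(\bar e_j,\bar c_j)$ of its net point. On the cube, $e_j\cdot\xi-c_j$ is within $2D/\kappa_j$ of $\bar e_j\cdot\xi-\bar c_j$. Hence the Taylor polynomial of $\Phi_j$ at $(\bar s_j,\bar e_j\cdot\xi-\bar c_j)$, of degree $O(\ell)$, has error at most $N^{-\nu-2}$. Similarly, $h_{\rm far}$ is within $N^{-2}$ of a polynomial in $\xi$ of degree $O(\ell)$, whose $O(\ell^D)$ coefficients we treat as free variables.

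Each type therefore has a model $Q(\xi;w)$, polynomial of degree $O(\ell)$ in $\Theta(k)$ variables $w$, such that every $h$ of that type satisfies $|\tilde h-Q(\cdot\,;w_h)|\le1/N$ on the cube for some $w_h$.

**Step 4: From volume to the sample.** Take $h^\circ$ from (6) with $L=1$ and $A=N^\nu$, and put
$$E_h=\{\xi\in[0,1]^D:|h^\circ-Q(\cdot\,;w_h)|>\gamma/2\}.$$
By (7), these sets have volume at most some $v_N\to0$. They induce at most $e^{CN}$ subsets of any $N^2$ points. To see this, choose the type using (11), and apply (5) first to the pieces of $h^\circ$ and then to the inequalities defining $E_h$. Each application involves $O(k)$ variables and $N^{O(1)}$ polynomials of degree $O(\ell)$.

We now use the Vapnik–Chervonenkis symmetrization, with $N^2-N$ additional uniform points. Suppose some $E_h$ contains at least $\gamma N/2$ samples. By Markov's inequality, with conditional probability at least $1/2$ it contains at most a fraction $2v_N+1/N$ of all $N^2$ points. Given these points as a set, the sample is a uniformly random $N$-subset. The supposition therefore has probability at most
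$$2e^{CN}\,2^N\,(2v_N+1/N)^{\gamma N/2}\to0.$$

**Step 5: The set $\mathcal V$.** For every type and every $w$, clip the values $Q(\xi_i;w)$ to $[-\ell,\ell]$ and round down to multiples of $\gamma/4$. Let $\mathcal V$ be the set of resulting vectors. By (5) with $S=O(N\ell)$, each type gives $(C\ell^3)^{O(k)}=e^{o(N)}$ vectors. For small $\eta$, (11) now gives the required bound on $|\mathcal V|$.

If $\|h\|_N^2\le\ell$, then $|h(\xi_i)|>\ell$ for at most $N/\ell$ indices. At every other sample outside $E_h$, the vector built from $w_h$ is within $\gamma$ of $h(\xi_i)$. ∎

For Remark 4.3, take $\kappa_j=\kappa_*$ for all $j$. The second sum in (10) is then empty, so the $L^2$ condition is not used. Treating every unit as a root replaces $\alpha/2$ by $\alpha$ in (11), and the remaining arguments are unchanged.

### A.3 Proof of Lemma 4.9

Put $\rho=\rho_{4b}$, $p=\rho_{3b}$ and $\bar\xi_i=\xi_i^{[b]}=(x_i,\bar t_i)$. Choose real numbers $\alpha'\in(\alpha_1,\alpha_2)$ and $0<n'<n''<n$ with $\alpha'/n'<\alpha_2/n$. Set
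$$J=\frac{\alpha'N}{2n'\ell},\qquad\mu=\frac{\alpha'}{1+\alpha'}.$$
Let $\mathcal F$ be generated by $r$ and the $\xi_i^{[4b]}$. Given $\mathcal F$, the $\bar t_i$ are independent, and each is uniform on $\rho/\rho_b$ consecutive grid points. The letter $c$ denotes a positive constant that may change from line to line.

**Step 1: A weight on signed slabs.** Let $d\omega$ be the uniform probability measure on triples
$$\omega=(\theta,\tau,\varsigma)\in[0,\ell^{-3}]^n\times(0,1]\times\{\pm1\}.$$
Let $S_\omega$ be the slab with parameters $\theta,\tau,p$. Put $I_i(\omega)=\mathbf 1[\bar\xi_i\in S_\omega]$ and $\pi_i(\omega)=\mathbb E[I_i\mid\mathcal F]$. Since $p$ is a multiple of $\rho_b$, the following hold.

- We have $\pi_i\le p/\rho=o(1)$.
- For fixed $\omega$, the pairs $(I_i,\pi_i)$ are i.i.d., and $\mathbb EI_i=\mathbb E\pi_i\le p$.
- For every $\theta$, $\int I_i\,d\tau\le p$, with equality if $\bar t_i\ge D\ell^{-3}$.

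Define $\mathcal F$-measurable positive functions $\beta(\omega)$ and $a(\omega)$, which do not depend on $\varsigma$, by
$$\beta^{-2}=\frac{\min\{\sum_ir_i^2\pi_i,\ 3\ell^2Np\}+Np/\ell}{2n'\ell},\qquad a=\frac{\mu}{Jp\beta}.$$
As $Np\asymp\ell^{3b}$, we have $\beta\ell=o(1)$ uniformly, and $a\le a_*:=C\ell^{3(1-b)/2}=o(1)$. Also,
$$Jp\int a^2\,d\omega\le\frac{\mu^2}{\alpha'}\big(\|r\|_N^2+1/\ell\big).\tag{12}$$
Call $\omega$ *light* if $\sum_i\pi_i\le3Np$. In that case $\beta^2\sum_ir_i^2\pi_i\le2n'\ell$. Put
$$G_i=1+\varsigma\beta r_i(I_i-\pi_i),\qquad G=\prod_{i=1}^NG_i,\qquad\tilde G=G\cdot\mathbf 1[G\le N^{n''},\ \omega\text{ light}].$$
Given $\mathcal F$, the $G_i$ are independent, have mean $1$, and equal $1+o(1)$ uniformly.

**Step 2: Under an integral, $\tilde G$ may be replaced by $G_i$.** Let $\mathcal F_i$ be generated by $\mathcal F$ and $\bar\xi_i$, and put $\mathcal F_0=\mathcal F$ and $G_0=1$. Fix $0\le i\le N$. Let $\psi(\omega)$ be $\mathcal F_i$-measurable with $|\psi|\le\bar\psi$, where $\bar\psi$ depends only on $\omega$ and, if $i\ge1$, on $\bar\xi_i$. Suppose that $\int\bar\psi\,d\tau\le K$ for all $\theta,\varsigma$, with $K$ deterministic. We claim that
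$$\mathbb E\Big(\int\psi\,(\tilde G-G_i)\,d\omega\Big)^2\le K^2N^{-c}.\tag{13}$$

We first bound the conditional bias. Fix $\gamma\in(0,1)$ with $(1+\gamma)n'<n''$. Taylor's theorem gives
$$\mathbb E[G_j^{1+\gamma}\mid\mathcal F]\le1+(1+o(1))\tfrac12\gamma(1+\gamma)\beta^2r_j^2\pi_j.$$
For light $\omega$, it follows that
$$\mathbb E\big[G\,\mathbf 1[G>N^{n''}]\mid\mathcal F_i\big]\le2N^{(1+o(1))\gamma(1+\gamma)n'-\gamma n''}\le N^{-c}.$$
Hence $|\mathbb E[\tilde G\mid\mathcal F_i]-G_i|\le N^{-c}+2\cdot\mathbf 1[\omega\text{ not light}]$. By Chernoff's bound, a fixed $\omega$ fails to be light with probability at most $e^{-cNp}$, even given $\bar\xi_i$. So the bias contributes at most $K^2N^{-c}$ to (13).

The conditional variance is at most
$$\iint\bar\psi(\omega)\,\bar\psi(\omega')\,\big|\operatorname{Cov}(\tilde G(\omega),\tilde G(\omega')\mid\mathcal F_i)\big|\,d\omega\,d\omega'.$$
Fix $\eta>0$ with $n''<n(1-\eta)$. The pairs with $|\theta-\theta'|_\infty\le N^{\eta-1}$ form a fraction at most $(2\ell^3N^{\eta-1})^n$ of all pairs $(\theta,\theta')$. Their covariance is at most $2N^{n''}$ in modulus, so they contribute at most $K^2N^{-c}$.

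For any other pair, let $H$ count the $j\ne i$ with $\pi_j(\omega)\pi_j(\omega')>0$. A factor $G_j$ equals $1$ when $\pi_j=0$, so the two weights are conditionally independent if $H=0$. In general, $\mathbb E[G(\omega)G(\omega')\mid\mathcal F_i]\le2^{H+1}$. The covariance is thus at most $4(2^H-1)$ in modulus.

An index counted by $H$ satisfies both $|t_j-\theta\cdot x_j-\tau|\le2\rho$ and $|t_j-\theta'\cdot x_j-\tau'|\le2\rho$. This has probability at most $32\rho^2/|\theta-\theta'|_\infty$. So $H$ is binomial, independent of $\xi_i$, and has mean $O(\ell^{8b}N^{-\eta})$. Then $\mathbb E2^H-1\le e^{\mathbb EH}-1\le N^{-c}$, which proves (13).

**Step 3: Sampling the slabs.** Given the data $(r,\bar\xi)$, draw a Poisson process of intensity $J\tilde G\,d\omega$ and put
$$F=\sum_{\omega\text{ drawn}}\varsigma\,a(\omega)\,\mathbf 1_{S_\omega}.$$
The conditional mean and variance of $F(\bar\xi_i)$ are $J\int\varsigma aI_i\tilde G\,d\omega$ and $J\int a^2I_i\tilde G\,d\omega$. Apply (13), with $K$ at most a power of $\ell$, and average over the sign $\varsigma$. Up to errors of mean square $N^{-c}$, these two quantities equal
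$$\frac{\mu r_i}{p}\int I_i(1-\pi_i)\,d\omega\qquad\text{and}\qquad J\int a^2I_i\,d\omega.$$

The first is at most $|r_i|$ in modulus, and equals $(1-o(1))\mu r_i$ when $\bar t_i\ge D\ell^{-3}$. The remaining indices form a fraction $O_P(\ell^{-3})$ and have $r_i^2\le\ell^2$. So the vector of means is within $o_P(1)$ of $\mu r$ in $\|\cdot\|_N$.

For the second, $\mathbb E(\sum_iI_i-Np)_+\le\sqrt{Np}$ for each $\omega$, and $Ja_*^2\sqrt{Np}/N=o(1)$. So the average variance is at most $Jp\int a^2d\omega+o_P(1)$. By (12),
$$\mathbb E\big[\|r-F(\bar\xi)\|_N^2\mid r,\bar\xi\big]\le\Big((1-\mu)^2+\frac{\mu^2}{\alpha'}\Big)\|r\|_N^2+o_P(1)=\frac{\|r\|_N^2}{1+\alpha'}+o_P(1).\tag{14}$$

**Step 4: The other requirements.**

*Number of slabs.* By (13) with $i=0$ and $\psi=1$, the total intensity is $(1+o_P(1))J$. With probability tending to one, at most $\alpha_2N/(2n\ell)$ slabs are drawn.

*The $L^2$ norm.* At a deterministic point $\xi$, apply (13) with $i=0$. Up to errors of mean square $N^{-c}$, uniformly in $\xi$, the conditional mean of $F(\xi)$ is $0$ and its conditional variance is $J\int a^2\mathbf 1_{S_\omega}(\xi)\,d\omega$. Each slab has volume at most $p$. Integrating over $\xi$ and using (12) gives $\mathbb E[\|F\|_{L^2}^2\mid r,\bar\xi]\le C+o_P(1)$.

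*Rounding.* Let $Y_i$ count the drawn slabs with a face meeting $\{x_i\}\times[\bar t_i,\bar t_i+\rho_b]$. Then $|F(\xi_i)-F(\bar\xi_i)|\le a_*Y_i$. Conditionally, $Y_i$ is Poisson, and by (13) its mean has $L^2$ norm $O(J\rho_b)=O(\ell^{b-1})$. Hence $\mathbb E\|a_*Y\|_N^2=O(\ell^{1-b})=o(1)$.

**Step 5: Selection.** The following holds for a set of data of probability tending to one. By (14) and Markov's inequality, the required bound on $\|r-F(\bar\xi)\|_N^2$ has conditional probability at least
$$c_0=1-\frac{1+\alpha_1}{1+\alpha'}>0.$$
By Step 4, each of the other three conditions fails with conditional probability below $c_0/4$. These are the bound on the number of slabs, $\|F\|_{L^2}\le C'$ for a large constant $C'$, and $\|a_*Y\|_N\le\ell^{-1/4}$. All four conditions involve only $r$, $\bar\xi$ and the Poisson process. Drawing the process conditioned on all four gives the required $F$. ∎
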